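\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Convex Threshold Policies for Service Migration under Asymmetric Two-Dimensional Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile micro-cloud runs a user's service in a nearby cell. As the user moves, the operator must either migrate the service to the user or forward its traffic. When each choice has a constant cost and the user performs a random walk on a line, Wang et al.\ showed that a policy with two thresholds is optimal. We prove the two-dimensional form of this theorem for the same costs. For every random walk between adjacent cells of a hexagonal or four-neighbor square grid, with arbitrary location-independent step probabilities, every discount factor, and every convex limit on the user--service offset, it is optimal to migrate exactly when the offset leaves a convex set. The mobility assumption is sharp: up to a change of lattice basis, the six hexagonal steps and their subsets are the only finite step sets in $\Z^d$ for which this holds for all probabilities, costs and convex limits. On the line, with offset limits $M<0<N$, we find the optimal thresholds with $O(\log(|M|+N))$ arithmetic operations and comparisons, and we show that this order is optimal.
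\end{abstract}

\begin{IEEEkeywords}
Lattice convexity, Markov decision process (MDP), mobile micro-cloud, random walk, service migration, threshold policy
\end{IEEEkeywords}

\section{Introduction}

Mobile micro-clouds are small groups of servers placed at basestations, so that a user can reach its service without crossing the core network. The benefit fades when the user moves. The operator can then leave the service in place and pay for backhaul traffic in every timeslot, or pay once to move it. The question is at which offsets between user and service the move should be made.

Ksentini et al.\ \cite{ksentini} cast this question as a Markov decision process (MDP) for mobility on a line. Wang et al.\ \cite{source} treated the asymmetric walk on a line with constant costs and forced migration at offsets $M<0$ and $N>0$. They proved that a pair of thresholds is optimal, computed such a pair in $O(|M|N(|M|+N)^3)$ operations, and left two-dimensional (2-D) mobility for future work. The later paper \cite{ton} admits distance-dependent costs. It solves the symmetric walk on a line by policy iteration, at $O(N^2)$ operations per iteration. It also approximates the uniform walk on hexagonal cells by a process on distances, with a constant additive error. It does not determine the shape of the optimal policy in the plane.

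Related problems have been studied outside networking. Restarting a Markov chain is closely tied to the Gittins index \cite{whittle,kv}, which can be computed in cubic time \cite{nino}. This ranks the states but does not describe their geometry. For an undiscounted restart problem for simple random walk, Janson and Peres \cite{jp} showed that the continuation region is a Euclidean ball up to a layer of bounded width. Levine and Peres \cite{lp} proved a similar estimate for the divisible sandpile, which is governed by an undiscounted version of equation \eqref{eq:w} below. These results concern symmetric walks and leave the boundary layer undetermined. Exact convexity is known for certain planar free boundary problems in the continuum \cite{fp,dm}.

In this paper, we keep the costs and the two actions of \cite{source} and prove the following.
\begin{enumerate}
\item For every random walk between adjacent hexagonal cells and every convex limit on the offset, there is an optimal policy whose no-migration set consists of all the cells in a convex set (Proposition~\ref{prop:main}). No symmetry or reversibility is required, and there is no error term. The four-neighbor square grid and the line are special cases, so the threshold theorem of \cite{source} is included.
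\item On the line, the optimal thresholds can be found with $O(\log(|M|+N))$ arithmetic operations and comparisons, and this order is necessary (Propositions~\ref{prop:alg} and~\ref{prop:lower}).
\item We determine all finite step sets in $\Z^d$ for which the first statement holds for all parameter values (Proposition~\ref{prop:sharp}).
\end{enumerate}
To our knowledge, these results are new. The reduction to optimal stopping in Lemma~\ref{lem:reduce} is the standard one behind \cite{whittle,kv}. Comparing a planar solution with one-dimensional solutions, and studying the sign of the difference, is an idea from elliptic equations \cite{ch}. We construct exact lattice solutions for this purpose and combine them with a winding argument.

Section II sets up the model. Section III proves the convexity theorem and gives the algorithm. Section IV shows where convexity fails, and Section V concludes.

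\section{Problem Formulation}

Cells are indexed by $\Z^d$, with $d=2$ unless stated otherwise. In each timeslot, independently of the past, the user takes step $e\in E\cup\{0\}$ with probability $p_e$, where $E\subset\Z^d\setminus\{0\}$ is finite. In oblique coordinates, the steps between adjacent hexagonal cells are
\[
E_6=\{\pm(1,0),\ \pm(0,1),\ \pm(1,1)\}.
\]
Probabilities may vanish. Taking $p_{\pm(1,1)}=0$ gives the square grid, and taking also $p_{\pm(0,1)}=0$ gives the line. We write $Pv(s)=\sum_e p_ev(s+e)$, and $\delta$ denotes the indicator function of the origin.

The state $s$ is the location of the user minus that of the service. A set $S\subseteq\Z^d$ is \emph{lattice convex} if $\conv(S)\cap\Z^d=S$. The offsets at which the service is usable form a lattice convex \emph{window} $\Omega\ni0$. Examples are the interval $\{M+1,\dots,N-1\}$ of \cite{source}, the hop-distance ball of \cite{ton}, and the whole lattice.

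There are two actions. Action $a=0$ keeps the service in place and is allowed only for $s\in\Omega$. It costs $\beta>0$ if $s\ne0$ and nothing if $s=0$, and the next state is $s+e$. Action $a=1$ moves the service to the user. It costs $1$, and the next state is $e$. (At $s=0$ this action is never useful.) Costs are discounted by $\gamma\in(0,1)$. The optimal cost $V$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
V(s)=\begin{cases}
\min\{V(s|0),V(s|1)\},&s\in\Omega,\\
V(s|1),&s\notin\Omega,
\end{cases}
\end{equation}
where
\begin{align*}
V(s|0)&=\beta-\beta\delta(s)+\gamma PV(s),\\
V(s|1)&=1+\gamma PV(0).
\end{align*}
We identify a stationary deterministic policy with its \emph{keep set} $S\subseteq\Omega$, the set of states where $a=0$. It is optimal from every initial state if and only if it always takes a minimizing action in \eqref{eq:bellman} \cite[Ch.~6]{puterman}.

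For a real number $c$, let $w_c$ be the bounded solution of
\begin{equation}\label{eq:w}
w_c(s)=\begin{cases}
\max\{0,Q_c(s)\},&s\in\Omega,\\
0,&s\notin\Omega,
\end{cases}
\end{equation}
where
\[
Q_c=\beta\delta-c+\gamma Pw_c.
\]
The right side of \eqref{eq:w} is a monotone $\gamma$-contraction in the supremum norm. Hence $w_c$ exists, is unique, and is continuous and nonincreasing in $c$. In particular, $Q_c(s)$ is continuous and \emph{strictly} decreasing in $c$. Define
\begin{align*}
A_c&=\{s\in\Omega:Q_c(s)>0\},\\
B_c&=\{s\in\Omega:Q_c(s)\ge0\}.
\end{align*}

\begin{lemma}\label{lem:reduce}
There is a unique $c^*$ with $Q_{c^*}(0)=1$. A keep set $S$ is optimal if and only if $A_{c^*}\subseteq S\subseteq B_{c^*}$. Moreover, $B_c=\Omega$ for $c\le0$, and $B_c$ is finite for $c>0$.
\end{lemma}
\begin{proof}
We have $w_\beta=0$, so $Q_\beta(0)=0$. Also $Q_c(0)\ge\beta-c$ for every $c$. This gives the existence and uniqueness of $c^*$.

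Put $W=(\beta-c^*)/(1-\gamma)$ and $V=W-w_{c^*}$. Substitution gives $V(s|0)=W-Q_{c^*}(s)$ and $V(s|1)=1+V(0|0)=W$. Thus $V$ solves \eqref{eq:bellman}, and the sign of $Q_{c^*}$ determines the minimizing actions.

If $c\le0$, then $Q_c\ge0$. For $c\geq0$, let $G=\sum_{t\ge0}\gamma^tP^t\delta$, so that $G=\delta+\gamma PG$. Iterating \eqref{eq:w} from zero gives $w_c\le\beta G$, and hence
\begin{equation}\label{eq:green}
Q_c\le\beta G-c.
\end{equation}
Since steps are bounded, $G(s)\to0$ as $|s|\to\infty$. So $B_c$ is finite when $c>0$.
\end{proof}

Let $\widehat Q$ denote the function $Q$ for $\beta=1$. By homogeneity,
\begin{equation}\label{eq:scale}
Q_c=\beta\widehat Q_{c/\beta},\qquad \widehat Q_{c^*/\beta}(0)=1/\beta.
\end{equation}
Therefore $c^*/\beta$ increases with $\beta$. Every $\rho\in(0,1)$ occurs as $c^*/\beta$, namely for $\beta=1/\widehat Q_\rho(0)$.

\section{Optimal Threshold Policy}

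\subsection{Existence of an Optimal Convex Policy}

\begin{proposition}\label{prop:main}
Let $E=E_6$. For all step probabilities, all $\beta>0$ and $\gamma\in(0,1)$, and every lattice convex window $\Omega\ni0$, the sets $A_c$ and $B_c$ are lattice convex for every $c>0$.

Consequently, the optimal keep set $B_{c^*}$ is lattice convex. If $c^*\le0$, it is $\Omega$. If $c^*>0$, it is the set of lattice points of a convex polygon containing $0$, which may be a segment or a point.
\end{proposition}

The proof needs two lemmas. The first provides a solution of the equation without the term $\beta\delta$ that vanishes on a prescribed half-plane.

\begin{lemma}\label{lem:wave}
Suppose that $c>0$ and $p_e>0$ for all $e\in E_6$. Let $\ell$ be a nonconstant affine function with integer coefficients, and let $F\subset\Z^2$ be a finite nonempty set on which $\ell\ge0$. There is a function $H:\Z^2\to[0,\infty)$ such that $H=0$ on $\{\ell\le0\}$ and
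\begin{equation}\label{eq:H}
H=\gamma PH-c\quad\text{on }F.
\end{equation}
\end{lemma}
\begin{proof}
Put $n_e=\ell(e)-\ell(0)$ and $J=\max_F\ell$. For $h\ge0$, let $\varphi_h$ be the bounded solution on $\Z$ of
\[
\varphi_h(k)=\begin{cases}
\max\{0,\psi_h(k)\},&k\le J,\\
h,&k>J,
\end{cases}
\]
where
\[
\psi_h(k)=\gamma\sum_ep_e\varphi_h(k+n_e)-c.
\]
The defining map is a contraction, and it preserves the class of nondecreasing functions with values in $[0,h]$. Hence $\varphi_h$ and $\psi_h$ are nondecreasing in $k$. They are also continuous in $h$.

We have $\psi_0(0)=-c<0$. Choose $e\in E_6$ with $n_e\ge1$. For $k\le J$,
\[
\varphi_h(k)\ge\psi_h(k)\ge\gamma p_e\varphi_h(k+n_e)-c.
\]
Applying this at most $J+1$ times gives
\[
\psi_h(0)\ge(\gamma p_e)^{J+1}h-(J+1)c.
\]
So there is an $h$ with $\psi_h(0)=0$. For this $h$, monotonicity gives $\varphi_h(k)=0$ for $k\le0$ and $\varphi_h(k)=\psi_h(k)$ for $0\le k\le J$. Take $H(s)=\varphi_h(\ell(s))$.
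\end{proof}

Now fix $c>0$, drop the subscript $c$, and assume $A\ne\emptyset$. Put $K=\conv(A)$ and $F=K\cap\Z^2$. The set $F$ is finite, and $F\subseteq\Omega$ because $\Omega$ is lattice convex. Let $\mathcal H$ be the set of all functions $H:\Z^2\to[0,\infty)$ satisfying \eqref{eq:H}. Note that $\mathcal H$ is convex.

A \emph{path} is a finite sequence of states whose successive differences lie in $E_6$. We identify it with the polygonal curve through these states. The segments $[s,s+e]$, $e\in E_6$, are the edges of a triangulation of the plane. Hence \emph{two paths with no common state are disjoint curves}.

\begin{lemma}\label{lem:paths}
Let $H\in\mathcal H$.
\begin{enumerate}
\item[(a)] Every state of $\{w>H\}$ is joined to $0$ by a path whose states all lie in $\{w>H\}$. Such a path lies in $K$.
\item[(b)] If $z\in F$ and $Q(z)<0$, there is a path from $z$ to a state outside $K$ on which every state after $z$ lies in $\{w<H\}$.
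\end{enumerate}
\end{lemma}
\begin{proof}
Put $D=w-H$. By \eqref{eq:w} and \eqref{eq:H},
\begin{equation}\label{eq:D}
D-\gamma PD=\beta\delta+(w-Q)\ge0\quad\text{on }F.
\end{equation}

(a) If $D(s)>0$, then $w(s)>0$, so $s\in A$ and $w(s)=Q(s)$. If also $s\ne0$, then \eqref{eq:D} gives $PD(s)=D(s)/\gamma>D(s)$. So some neighbor of $s$ has a strictly larger value of $D$. Move to that neighbor and repeat. The process stays in the finite set $A$, and it can stop only at $0$.

(b) At $z$ we have $w(z)=0$, so $D(z)\le0$, and \eqref{eq:D} is strict. Hence $PD(z)<D(z)/\gamma\le D(z)$, and some neighbor of $z$ has $D<0$. At any $s\in F$ with $D(s)<0$, \eqref{eq:D} gives $PD(s)\le D(s)/\gamma<D(s)$. So we can continue along strictly decreasing values of $D$ as long as we are in $F$. Since $F$ is finite, the path leaves it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The main claim is that, for every $c>0$,
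\begin{equation}\label{eq:claim}
\conv(A_c)\cap\Z^2\subseteq B_c.
\end{equation}
We may assume $A_c\neq\emptyset$. In Steps 1--4 we also assume that all six probabilities are positive. Suppose, for a contradiction, that $z\in F$ and $Q(z)<0$.

\emph{Step 1: a curve around $z$.} The vertices of $K$ belong to $A$, so $z$ is not a vertex. Thus $K$ has $m\ge2$ vertices $x_1,\dots,x_m$, listed counterclockwise with indices modulo $m$. If $K$ is a segment, we regard it as having two sides with opposite directions. Put
\[
\ell_i(s)=\det(x_{i+1}-x_i,\ s-x_i).
\]
This function vanishes on the $i$th side and is nonnegative on $K$.

Move the midpoint of the $i$th side a small distance along the outward normal, to a point $y_i$ with $\ell_i(y_i)<0$. Let $C_i$ be the broken line $x_iy_ix_{i+1}$. If the distance is small enough, then $C_1,\dots,C_m$ bound a convex polygon $K'\supset K$ that has $z$ in its interior and contains no lattice point outside $K$.

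For a curve $\Gamma$ avoiding $z$, let $\Delta(\Gamma)$ be the continuous change of the argument of $s-z$ as $s$ runs along $\Gamma$. Then
\begin{equation}\label{eq:twopi}
\sum_{i=1}^m\Delta(C_i)=2\pi.
\end{equation}

\emph{Step 2: a well-defined angle.} For $H\in\mathcal H$, let $\sigma_H$ be a path given by Lemma~\ref{lem:paths}(b). It ends at a lattice point outside $K$, and hence outside $K'$. A closed curve in $K'$ has winding number zero about that endpoint. If the curve misses $\sigma_H$, its winding number is constant along $\sigma_H$. Therefore
\begin{equation}\label{eq:zero}
\Delta(\Gamma)=0\text{ for closed }\Gamma\subseteq K'\setminus\sigma_H.
\end{equation}

All states of $\sigma_H$, including $z$, satisfy $w\le H$. So every path in $\{w>H\}$ misses $\sigma_H$. For a state $x$ with $w(x)>H(x)$, define $\alpha(x,H)=\Delta(\Gamma)$, where $\Gamma$ is a path from $0$ to $x$ in $\{w>H\}$. Such a path exists by Lemma~\ref{lem:paths}(a), and by \eqref{eq:zero} the value does not depend on its choice.

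\emph{Step 3: turning at a vertex.} Let $H_i\in\mathcal H$ be the function given by Lemma~\ref{lem:wave} for $\ell_i$. For $t\in[0,1]$, the function
\[
H^t=(1-t)H_{i-1}+tH_i
\]
belongs to $\mathcal H$ and vanishes at $x_i$. Since $w(x_i)>0$, the angle $\alpha(x_i,H^t)$ is defined.

A path in $\{w>H^t\}$ has finitely many states, so it also lies in $\{w>H^{t'}\}$ for all $t'$ near $t$. Hence $\alpha(x_i,H^t)$ is locally constant in $t$, and so constant. We may therefore write
\[
\alpha_i=\alpha(x_i,H_{i-1})=\alpha(x_i,H_i).
\]

\emph{Step 4: moving along a side.} Every state of $\sigma_{H_i}$ after $z$ has $H_i>w\ge0$, and hence $\ell_i>0$. Since $\ell_i(z)\ge0$, the function $\ell_i$ is positive on the whole curve $\sigma_{H_i}\setminus\{z\}$. On $C_i$ we have $\ell_i\le0$, and $z\notin C_i$. Thus $C_i$ misses $\sigma_{H_i}$.

Form a closed curve by going from $0$ to $x_i$ in $\{w>H_i\}$, following $C_i$, and returning from $x_{i+1}$ to $0$ in $\{w>H_i\}$. By \eqref{eq:zero},
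\[
\Delta(C_i)=\alpha_{i+1}-\alpha_i.
\]
These quantities sum to zero, contradicting \eqref{eq:twopi}. This proves \eqref{eq:claim} when the six probabilities are positive.

\emph{Step 5: vanishing probabilities.} Mix the step law with the uniform law on $E_6$, giving the latter weight $\varepsilon$. Keep $c$ fixed, and mark the resulting objects by a superscript $\varepsilon$. The contraction property gives
\[
\|w^\varepsilon-w\|_\infty\le\frac{2\gamma\varepsilon\|w\|_\infty}{1-\gamma},
\]
so $Q^\varepsilon\to Q$ as $\varepsilon\to0$. Since $A$ is finite, $A\subseteq A^\varepsilon$ for small $\varepsilon$. Every $z\in\conv(A)\cap\Z^2$ then satisfies $Q^\varepsilon(z)\ge0$, and in the limit $Q(z)\ge0$. Thus \eqref{eq:claim} holds in general.

\emph{Step 6: ties.} Since $A_c$ is finite, $A_{c'}=A_c$ for $c'$ slightly larger than $c$. By \eqref{eq:claim} for $c'$ and the strict monotonicity of $Q_c$,
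\[
\conv(A_c)\cap\Z^2\subseteq B_{c'}\subseteq A_c.
\]
So $A_c$ is lattice convex. The same holds for $B_c=\bigcap_{0<c'<c}A_{c'}$. The remaining statements follow from Lemma~\ref{lem:reduce}.
\end{proof}

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:main}, the following hold.
\begin{enumerate}
\item[(a)] On every lattice line $\{s+kv:k\in\Z\}$, in any direction $v\in\Z^2\setminus\{0\}$, the optimal policy $B_{c^*}$ keeps the service for an interval of values of $k$, possibly empty or unbounded.
\item[(b)] The set $B_{c^*}$ is nonincreasing in $\beta$.
\item[(c)] If $\Omega\subseteq[-R,R]^2$ with $R\ge1$, then $B_{c^*}$ is specified by $O(R^{2/3})$ linear threshold tests on $s$.
\item[(d)] If $\Omega$ is finite, some lattice convex keep set minimizes the long-run average cost.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from convexity, and (b) follows from \eqref{eq:scale}.

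Part (c) is the classical bound on the number of sides of a convex lattice polygon \cite{andrews}. Its $m$ side vectors are distinct nonzero integer vectors, so their total length is at least a constant times $m^{3/2}$. The perimeter is at most $8R$. A segment or a point needs at most four tests.

For (d), there are finitely many keep sets, so a single lattice convex one is optimal along a sequence $\gamma\to1$. For every stationary policy in a finite MDP, $(1-\gamma)$ times its discounted cost tends to its average cost. Moreover, some stationary deterministic policy is average optimal \cite[Chs.~8--10]{puterman}. Passing to the limit proves (d).
\end{proof}

For finite $\Omega$, the polygon can be computed by existing methods. Give each $s\in\Omega$ the reward $\beta\delta(s)$, and merge the other states into an absorbing state with reward $-2$. Add a state with reward $\beta-1$ and the same transitions as $0$. The Gittins index of $s\in\Omega$ is the root of $Q_c(s)=0$, and that of the added state is $c^*$. The algorithm of \cite{nino} computes all these indices in $O(|\Omega|^3)$ operations, independently of $\gamma$.

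\subsection{Simplifying the Cost Calculation on the Line}

On the line, functions of the kind used in Lemma~\ref{lem:wave} give the thresholds directly. As in \cite{source}, let $\Omega=\{M+1,\dots,N-1\}$, and let the steps $+1$, $-1$ and $0$ have probabilities $p$, $q$ and $r=1-p-q$. For now, assume $p,q>0$.

Define $f(-1)=f(0)=0$ and, for $m\ge0$,
\begin{equation}\label{eq:f}
f(m)=\gamma\bigl[pf(m-1)+rf(m)+qf(m+1)\bigr]-1.
\end{equation}
Define $g$ in the same way, with $p$ and $q$ exchanged. We can rewrite \eqref{eq:f} as
\begin{multline*}
\gamma q\,[f(m+1)-f(m)]\\
=\gamma p\,[f(m)-f(m-1)]+(1-\gamma)f(m)+1.
\end{multline*}
By induction, $f$ is strictly increasing on $m\ge0$, and so is $g$.

Let $u_c$ solve \eqref{eq:w} at all $s\ne0$, with the equation at the origin replaced by $u_c(0)=1$. It does not depend on $\beta$, it is continuous and nonincreasing in $c$, and $u_{c^*}=w_{c^*}$. Hence $c^*$ is the unique root of the strictly decreasing function
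\begin{equation}\label{eq:Phi}
\Phi(c)=\beta-1+\gamma r-c+\gamma p\,u_c(1)+\gamma q\,u_c(-1).
\end{equation}

\begin{lemma}\label{lem:line}
For $1\le i<N$, the number $Q_{c^*}(i)$ has the same sign as $1-c^*f(i)$, and
\[
u_{1/f(i)}(1)=f(i-1)/f(i).
\]
For $1\le j<|M|$, the number $Q_{c^*}(-j)$ has the same sign as $1-c^*g(j)$, and
\[
u_{1/g(j)}(-1)=g(j-1)/g(j).
\]
\end{lemma}
\begin{proof}
The equations for $u_c$ on the two sides of $0$ are independent. Let $c=1/f(i)$. By \eqref{eq:f}, the function equal to $cf(i-s)$ for $0\le s\le i$, and to zero for $s>i$, solves the equations on the positive side. It therefore equals $u_c$ there.

In particular, $\gamma Pu_c(i)-c=0$ at $c=1/f(i)$. This expression is strictly decreasing in $c$ and equals $Q_{c^*}(i)$ at $c=c^*$. The negative side is symmetric.
\end{proof}

Thus $A_{c^*}=\{k_1,\dots,k_2\}$, where
\begin{equation}\label{eq:k}
\begin{aligned}
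k_2&=\max\{0\le i<N:c^*f(i)<1\},\\
-k_1&=\max\{0\le j<|M|:c^*g(j)<1\}.
\end{aligned}
\end{equation}

We will search for both thresholds without knowing $c^*$. For $1\le i<N$ and $1\le j<|M|$, define
\begin{multline*}
T(i,j)=\beta-1+\gamma r-\frac1{f(i)}\\
+\gamma p\frac{f(i-1)}{f(i)}+\gamma q\frac{g(j-1)}{g(j)}.
\end{multline*}
Let $c_-\le c_+$ be the numbers $1/f(i)$ and $1/g(j)$ in increasing order. Every term of \eqref{eq:Phi} is nonincreasing in $c$, so Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:sandwich}
\Phi(c_+)\le T(i,j)\le\Phi(c_-).
\end{equation}

A simpler test applies once one threshold is known. Suppose that $k_1=-k$. Solve $u=\gamma Pu-c$ on $\{-k,\dots,-1\}$ with $u(0)=1$ and $u(-k-1)=0$, and put $L(c)=u(-1)$. The function $L$ is nonincreasing, because the inverse of $I-\gamma P$ restricted to this set is nonnegative. Also $L(c^*)=u_{c^*}(-1)$.

With $m=k+1-s$, the solution has the form
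\[
u(-s)=cg(m)+\lambda\,[g(m)-g(m-1)].
\]
Finding $\lambda$ from $u(0)=1$ gives
\[
L(c)=cg(k)+\bigl(1-cg(k+1)\bigr)\frac{g(k)-g(k-1)}{g(k+1)-g(k)}.
\]
Replacing $u_c(-1)$ by $L(c)$ in \eqref{eq:Phi} gives another strictly decreasing function with root $c^*$. Therefore, for $1\le i<N$, we have $i\le k_2$ if and only if
\begin{equation}\label{eq:single}
\beta-1+\gamma r+\frac{\gamma pf(i-1)-1}{f(i)}+\gamma qL\Bigl(\frac1{f(i)}\Bigr)<0.
\end{equation}
If $k_2$ is known instead, we exchange the two sides.

\subsection{Algorithm for Finding the Optimal Thresholds}

Algorithm~\ref{alg} runs two binary searches together, as in the familiar method for selection in two sorted lists. Each side has a lower bound $k_\pm$ and an exponent $m_\pm$, and its \emph{candidate} is $k_\pm+2^{m_\pm}$. To \emph{accept} a candidate is to set $k_\pm$ equal to it and decrease $m_\pm$ by one. To \emph{reject} it is only to decrease $m_\pm$ by one.

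\begin{algorithm}
\caption{Optimal thresholds on the line, $p,q>0$}\label{alg}
\begin{algorithmic}[1]
\STATE $k_+\gets0$, $k_-\gets0$
\STATE $m_+\gets\lfloor\log_2N\rfloor$, $m_-\gets\lfloor\log_2|M|\rfloor$
\WHILE{$m_+\ge0$ and $m_-\ge0$}
\STATE $i\gets k_++2^{m_+}$, $j\gets k_-+2^{m_-}$
\IF{$i\ge N$ or $j\ge|M|$}
\STATE reject a candidate that is out of range
\ELSIF{$T(i,j)<0$}
\STATE accept $i$ if $f(i)\le g(j)$; otherwise accept $j$
\ELSE
\STATE reject $i$ if $f(i)\ge g(j)$; otherwise reject $j$
\ENDIF
\ENDWHILE
\WHILE{one side has a nonnegative exponent}
\STATE accept its candidate if it is in range and satisfies \eqref{eq:single}, or the mirror image of \eqref{eq:single}; otherwise reject it
\ENDWHILE
\RETURN $(k_1,k_2)=(-k_-,k_+)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For all $\beta,\gamma,p,q$, optimal thresholds on the line can be found with $O(\log(|M|+N))$ arithmetic operations and comparisons. The implied constant is absolute.
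\end{proposition}
\begin{proof}
First let $p,q>0$. We claim that Algorithm~\ref{alg} maintains
\[
k_+\le k_2<k_++2^{m_++1},
\]
together with the corresponding inequalities for $-k_1$. They hold initially.

If $T(i,j)<0$, then \eqref{eq:sandwich} gives $c^*<c_+$. By \eqref{eq:k}, the accepted candidate is within its threshold. If $T(i,j)\ge0$, then $c^*\ge c_-$, and the rejected candidate is beyond its threshold. A side whose exponent is $-1$ has found its threshold, so the second loop is correct by \eqref{eq:single}. This proves the claim and the correctness of the output.

There are at most $\log_2N+\log_2|M|+2$ rounds. By \eqref{eq:f}, a fixed $3\times3$ matrix maps $(f(m),f(m-1),1)$ to $(f(m+1),f(m),1)$. Precompute its powers with exponents $1,2,4,\dots$ up to $N$ by repeated squaring, and store the vector for $m=k_+$. The vector for a candidate then costs one matrix--vector product. The same applies to $g$, so each round takes $O(1)$ operations.

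Now let $q=0$; the case $p=0$ is symmetric. For $c\ge0$ we have $u_c=0$ on the positive side, so $\Phi(c)=c_0-c$ with $c_0=\beta-1+\gamma r$. If $c_0\le0$, then $c^*\le0$ and the whole window is optimal. Otherwise $c^*=c_0$ and $k_2=0$. If $p>0$, the formula for $k_1$ in \eqref{eq:k} remains valid, and one binary search evaluates it. If $p=0$, then $k_1=0$.
\end{proof}

As in \cite{source}, this bound counts exact arithmetic operations and not bit operations. In that model it cannot be improved.

\begin{proposition}\label{prop:lower}
Fix $M$ and $N$. An algorithm that returns optimal thresholds for all $\beta,\gamma,p,q$, using only real constants, the operations $+,-,\times,\div$ and two-way comparisons, makes at least $\log_2\max\{|M|,N\}$ comparisons in the worst case.
\end{proposition}
\begin{proof}
Fix $\gamma$ and $p,q>0$. Solving $\Phi(c)=0$ for $\beta$ gives a continuous, strictly increasing function of $c$. It is positive for $c>0$, because then $u_c\le1$. By Lemmas~\ref{lem:reduce} and~\ref{lem:line}, each $k\in\{0,\dots,N-1\}$ is therefore the only optimal value of $k_2$ on some open interval of values of $\beta$.

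An algorithm making at most $t$ comparisons has at most $2^t$ computation paths. On each path, the output $k_2$ is a rational function of $\beta$. For each $k$, some path is followed for infinitely many $\beta$ in the corresponding interval, so its rational function is identically $k$. Different values of $k$ need different paths, and hence $2^t\ge N$. In the same way, $2^t\ge|M|$.
\end{proof}

\section{Limits of the Convex Structure}

We next show that the step sets covered by Proposition~\ref{prop:main} are the only possible ones.

\begin{proposition}\label{prop:sharp}
Let $d\ge2$, and let $E\subset\Z^d\setminus\{0\}$ be finite. The following are equivalent.
\begin{enumerate}
\item[(a)] For every step law on $E\cup\{0\}$, all $\beta$ and $\gamma$, and every lattice convex window, some optimal keep set is lattice convex.
\item[(b)] $E\subseteq\{\pm b_1,\pm b_2,\pm(b_1+b_2)\}$ for two members $b_1,b_2$ of a basis of $\Z^d$.
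\end{enumerate}
\end{proposition}
\begin{proof}
Assume (b). If $c^*\le0$, then $\Omega$ is optimal. If $c^*>0$, then $w_{c^*}$ vanishes outside $\Lambda=\Z b_1+\Z b_2$, because the walk stays in its coset of $\Lambda$. On $\Lambda$, Proposition~\ref{prop:main} applies with window $\Omega\cap\Lambda$. Since $\Lambda$ contains all lattice points of its plane, $A_{c^*}$ is lattice convex in $\Z^d$.

For the converse, fix a walk and a window. Let $Y\subseteq\Omega$ be the set of states from which the walk can reach $0$ without leaving $\Omega$. \emph{We claim that (a) fails if some $z\in\Omega\setminus Y$ lies in the convex hull of a finite set $X\subseteq Y$.}

Indeed, for $c\ge0$, iterating \eqref{eq:w} from zero gives $w_c=0$ outside $Y$, so $Q_c(z)=-c$. Also $Q_0>0$ on $Y$. By continuity, $\widehat Q_\rho>0$ on $X$ for some small $\rho>0$. Choose $\beta$ with $c^*/\beta=\rho$, as after \eqref{eq:scale}. Every optimal keep set then contains $X$ and omits $z$, which proves the claim.

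\emph{Case 1: $E$ contains linearly independent vectors $v_1,v_2,v_3$.} Use the uniform law on these vectors. Write $(s_1,s_2,s_3)$ for the point $-s_1v_1-s_2v_2-s_3v_3$, so that each step decreases one coordinate by one. Let $\Omega$ be the set of lattice points in the convex hull of
\begin{align*}
&(k,0,k),\ (0,k,k),&&0\le k\le3,\\
&(k+1,0,k),\ (0,k,k+1),&&0\le k\le2.
\end{align*}
The listed points form routes from $(3,0,3)$ and from $(0,3,3)$ to the origin, so both of these states are in $Y$. The point $z=(2,1,3)$ lies on the segment between them.

The function $s_1+s_2-s_3$ takes values in $[-1,1]$ on the hull. It equals $1$ there only if $s_2=0$, and it equals $-1$ only if $s_1=0$. Thus the three successors $(1,1,3)$, $(2,0,3)$ and $(2,1,2)$ of $z$ lie outside $\Omega$. So $z\notin Y$, and (a) fails.

\emph{Case 2: $E$ spans at most a plane.} Then $E$ lies in a lattice generated by two members of a basis of $\Z^d$. Identify this lattice with $\Z^2$, and take $\Omega=\Z^d$.

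Suppose $v\in E$ equals $kv'$ for a lattice vector $v'$ and an integer $k\ge2$. For the walk that always takes step $v$, we have $0,-v\in Y$ and $-v'\notin Y$. So (a) fails.

Suppose $v,v'\in E$ and $|\det(v,v')|\ge2$, and use the uniform law on these two steps. The vertices of the triangle $0,-v,-v'$ are in $Y$. By Pick's formula, the triangle contains another lattice point. That point is not in $\Z v+\Z v'$, so it is not in $Y$. Again (a) fails.

In the remaining case, all members of $E$ are primitive and all their pairwise determinants lie in $\{-1,0,1\}$. If they are all parallel, (b) holds. Otherwise two of them, $b_1$ and $b_2$, form a basis of $\Z^2$, and every member of $E$ has coordinates in $\{-1,0,1\}$ in this basis. The set $E$ cannot meet both $\{\pm(b_1+b_2)\}$ and $\{\pm(b_1-b_2)\}$, since the determinant would be $\pm2$. Replacing $b_2$ by $-b_2$ if necessary gives (b).
\end{proof}

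In particular, convexity can fail on the square grid with eight neighbors, and for nearest-neighbor walks on $\Z^3$. Case 1 relies on a special window. The following example shows that, in high dimension, convexity can fail without any window.

Let $\Omega=\Z^{11}$ and $\gamma=0.1$. Each step decreases one coordinate by one. The first ten coordinates are chosen with probability $p$ each, and the last with probability $p'=1-10p$. Put
\[
x=(0,\dots,0,2),\quad y=(2,\dots,2,0),\quad z=\frac{x+y}{2}.
\]
Counting routes to the origin gives
\begin{gather*}
G(x)=(\gamma p')^2,\qquad G(y)=\frac{20!}{2^{10}}(\gamma p)^{20},\\
G(z)=11!\,(\gamma p)^{10}\gamma p'.
\end{gather*}
By continuity, we can choose $p\in(0,0.1)$ so that $G(x)=G(y)$. Then
\[
\frac{G(z)^2}{G(x)^2}=\frac{(11!)^2\,2^{10}}{20!}=\frac{123904}{184756}<0.81=(1-\gamma)^2.
\]
Choose $\beta$ so that $G(z)<c^*/\beta<(1-\gamma)G(x)$. With no window, $w_c\ge\beta\delta-c+\gamma Pw_c$ everywhere, and iteration gives $w_c\ge\beta G-c/(1-\gamma)$. Hence $x,y\in A_{c^*}$, while $z\notin B_{c^*}$ by \eqref{eq:green}. Every optimal policy keeps the service at $x$ and $y$ but migrates at their midpoint.

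\section{Conclusion and Future Work}

With constant migration and transmission costs, the two thresholds of the one-dimensional problem become a convex set in the plane. This holds exactly, for every location-independent walk between adjacent hexagonal cells and every convex window. Up to a change of basis, these steps and their subsets are the only ones with that guarantee. On the line, the arithmetic complexity of finding the thresholds is $\Theta(\log(|M|+N))$.

The convexity proof uses the constant costs through Lemma~\ref{lem:wave}, and it does not cover the distance-dependent costs of \cite{ton}. We also do not know the smallest dimension in which convexity fails for a nearest-neighbor walk without a window. The results above place it between $3$ and $11$.

\begin{thebibliography}{99}
\bibitem{ksentini} A. Ksentini, T. Taleb, and M. Chen, ``A Markov decision process-based service migration procedure for follow me cloud,'' in \emph{Proc. IEEE ICC}, 2014.
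\bibitem{source} S. Wang, R. Urgaonkar, T. He, M. Zafer, K. Chan, and K. K. Leung, ``Mobility-induced service migration in mobile micro-clouds,'' in \emph{Proc. IEEE MILCOM}, 2014. arXiv:1503.05141.
\bibitem{ton} S. Wang, R. Urgaonkar, M. Zafer, T. He, K. Chan, and K. K. Leung, ``Dynamic service migration in mobile edge computing based on Markov decision process,'' \emph{IEEE/ACM Trans. Netw.}, vol. 27, 2019. arXiv:1506.05261.
\bibitem{whittle} P. Whittle, ``Multi-armed bandits and the Gittins index,'' \emph{J. Roy. Statist. Soc. B}, vol. 42, 1980.
\bibitem{kv} M. N. Katehakis and A. F. Veinott, Jr., ``The multi-armed bandit problem: Decomposition and computation,'' \emph{Math. Oper. Res.}, vol. 12, 1987.
\bibitem{nino} J. Ni\~no-Mora, ``A $(2/3)n^3$ fast-pivoting algorithm for the Gittins index and optimal stopping of a Markov chain,'' \emph{INFORMS J. Comput.}, vol. 19, 2007.
\bibitem{jp} S. Janson and Y. Peres, ``Hitting times for random walks with restarts,'' \emph{SIAM J. Discrete Math.}, vol. 26, 2012. arXiv:1005.4275.
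\bibitem{lp} L. Levine and Y. Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol. 30, 2009.
\bibitem{fp} A. Friedman and D. Phillips, ``The free boundary of a semilinear elliptic equation,'' \emph{Trans. Amer. Math. Soc.}, vol. 282, 1984.
\bibitem{dm} J. Dolbeault and R. Monneau, ``Convexity estimates for nonlinear elliptic equations and application to free boundary problems,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 19, 2002.
\bibitem{ch} J.-T. Chen and W.-H. Huang, ``Convexity of capillary surfaces in the outer space,'' \emph{Invent. Math.}, vol. 67, 1982.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{andrews} G. E. Andrews, ``A lower bound for the volume of strictly convex bodies with many boundary lattice points,'' \emph{Trans. Amer. Math. Soc.}, vol. 106, 1963.
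\end{thebibliography}

\end{document}
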